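# Approximation Thresholds for Robust Combinatorial Optimization with Mixed Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under mixed uncertainty, a solution is evaluated by a weighted sum of its worst-case costs over several uncertainty sets. A simple heuristic replaces every set by its center and solves one nominal problem. For a single discrete set, much better algorithms are known. We ask how many sets can be mixed before this advantage is lost.

We answer this question for sets of any fixed convex shape, and for the shortest path, spanning tree and selection problems. With $n$ items and $O(\log n)$ sets, there is a polynomial-time approximation scheme. If the number of sets may grow any faster, then under the Exponential Time Hypothesis no polynomial-time algorithm has a smaller constant ratio than the heuristic. For an unrestricted number of sets, this holds unless P = NP. The threshold ratio is one plus the Minkowski asymmetry of the shape. It equals $K$ for sets of $K$ scenarios and $2$ for ellipsoids.

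**Keywords:** robust optimization; combinatorial optimization; mixed uncertainty; hardness of approximation

## 1 Introduction

We study problems
$$\min_{x\in\mathcal X} cx \tag{P}$$
where $\mathcal X\subseteq\{0,1\}^n$ and the nonnegative cost vector $c$ is not known exactly. The min-max approach minimizes the largest cost over one uncertainty set. Dokka, Goerigk and Roy [DGR18] proposed to use sets $\mathcal U_1,\dots,\mathcal U_N$ with weights $p_j\ge0$ instead, and to solve
$$\min_{x\in\mathcal X}\ f(x):=\sum_{j\in[N]}p_j\max_{c\in\mathcal U_j}cx. \tag{WRP}$$
On traffic data, they found that mixtures can perform better than their components. They also proved that if each set has at most $K$ scenarios, then solving (P) for the weighted sum of the midpoints gives a $K$-approximation.

For $N=1$, the midpoint guarantee is far from best possible. Shortest path, spanning tree and selection have fully polynomial approximation schemes when $K$ is constant (see [ABV09, PY00]). For unbounded $K$, scenario aggregation gives the ratio $\varepsilon K$ [CG18]. Dependent rounding gives $O(\log K)$ for matroids [CVZ10], and $O(\log n\log K)$ is possible for paths in quasi-polynomial time [LXZ24]. A recent overview can be found in [TV26].

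These results say little about large mixtures. Written as one discrete set, a mixture has up to $K^N$ scenarios. Standard rounding of all $NK$ cost functions takes time $(n/\varepsilon)^{O(NK)}$, which is polynomial only for constant $N$. In [BCC+25], integer programs with few constraints are solved approximately with a fixed power of the input size, but with a doubly exponential dependence on the number of constraints. Parameterized algorithms for min-max matroid bases, due to Mittal, Makarychev and Hajiaghayi, are reported in [TV26].

The closest lower bound we know is that of [GK15]. Under the Small Set Expansion Hypothesis, the ratio $2$ cannot be improved for choosing a given number of vertices that touch as few edges as possible. This is a selection problem of the form (WRP) with $K=2$.

Here we ask how many sets can be mixed before it becomes impossible to beat a single representative scenario. For sets of any fixed shape, the answer is $\Theta(\log n)$, and there is no intermediate regime. Up to this order, every ratio $1+\varepsilon$ is attainable. Beyond it, the best ratio is a geometric constant of the shape, which one nominal problem achieves. In particular, the guarantee of [DGR18] is optimal for every $K$ unless P = NP, even for selection.

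Section 2 defines shapes and states the main result. Section 3 proves the lower bounds, and Section 4 gives the approximation schemes. Section 5 closes with open questions.

## 2 Shapes of Uncertainty Sets

A *shape* is a compact convex set $B\subseteq\mathbb R^d$, $d\ge1$, with nonempty interior. An uncertainty set *has shape* $B$ if
$$\mathcal U_j=\{c^j+C^jb: b\in B\}\subseteq\mathbb R^n_+ .$$
The shape is fixed. The rational vector $c^j$ and matrix $C^j$ belong to the input, and $C^j$ need not have full rank.

A simplex with $K$ vertices yields the convex hulls of at most $K$ scenarios, which are equivalent to discrete sets in (WRP). The Euclidean ball yields ellipsoids of rank at most $d$ contained in $\mathbb R^n_+$. An interval set acts as one scenario, so it is covered by every shape.

We identify $x$ with its item set $X$. As costs are nonnegative, $f(X)$ is monotone under inclusion. In the selection problem, the feasible sets are those of a prescribed cardinality.

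For every $\varepsilon>0$, there is a rational polytope $B'\subseteq B$ that contains the copy of $B$ shrunk by the factor $1-\varepsilon$ about an interior point. Replacing $B$ by $B'$ turns $f$ into a function between $(1-\varepsilon)f$ and $f$. We can therefore evaluate $f$ to any fixed relative accuracy.

Let $\Phi$ be the compact set of affine functions $\varphi$ with $\varphi\ge0$ on $B$ and $\max_B\varphi=1$. Define $\rho=\rho(B)$ by
$$\frac1{\rho}=\max_{b\in B}\min_{\varphi\in\Phi}\varphi(b), \tag{1}$$
and call a maximizer $b^*$ a *center* of $B$.

The inclusion $b-B\subseteq s(B-b)$ says that $\max_B\varphi-\varphi(b)\le s(\varphi(b)-\min_B\varphi)$ for all affine $\varphi$. Equivalently, $\varphi(b)\ge1/(1+s)$ for all $\varphi\in\Phi$. Hence $\rho-1$ is the least $s$ for which this inclusion holds for some $b$, which is known as the *Minkowski asymmetry* of $B$. We have $2\le\rho\le d+1$, with $\rho=2$ for centrally symmetric shapes and $\rho=d+1$ for simplices [Grü63].

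The following bound extends the midpoint argument. Its idea is known: see [BGS11] for points of symmetry in robust optimization, and [GH19] for representative scenarios.

**Lemma 1.** *An optimal solution to (P) with costs $\hat c=\sum_jp_j(c^j+C^jb^*)$ is a $\rho$-approximation to (WRP).*

*Proof.* For fixed $x$, the function $b\mapsto(c^j+C^jb)x$ is affine and nonnegative on $B$. By (1), its maximum is at most $\rho$ times its value at $b^*$. Thus $\hat cx\le f(x)\le\rho\,\hat cx$ for all $x$. ∎

If $b^*$ is irrational, a nearby rational point gives the ratio $\rho+\varepsilon$. For the lower bound, we need a dual description of $\rho$.

**Lemma 2.** *For every $\varepsilon>0$, there are rational affine functions $\varphi_1,\dots,\varphi_m$, nonnegative on $B$, such that*
$$\max_B\sum_{k\in[m]}\varphi_k\le1\qquad\text{and}\qquad\sum_{k\in[m]}\max_B\varphi_k\ge\rho-\varepsilon .$$

*Proof.* The minimum in (1) may be taken over $\operatorname{conv}\Phi$. By the minimax theorem, some convex combination $\sum_k\alpha_k\psi_k$ of functions $\psi_k\in\Phi$ has maximum $1/\rho$ on $B$. The functions $\rho\alpha_k\psi_k$ satisfy both inequalities with $\varepsilon=0$. To make them rational, add a small positive constant to each, perturb the coefficients, and scale down slightly. ∎

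Recall that the Exponential Time Hypothesis (ETH) rules out algorithms for 3-SAT that are subexponential in the number of variables. Our main result is the following.

**Theorem 3.** *Fix a shape $B$ and $\varepsilon>0$. Let (P) be the shortest path, spanning tree or selection problem, and consider (WRP) with $N$ sets of shape $B$.*

*(a) A $(1+\varepsilon)$-approximation can be found deterministically in time $2^{O(N)}$ times a polynomial in the input size. This is polynomial for $N=O(\log n)$.*

*(b) Let $g$ be any computable, nondecreasing and unbounded function. Under ETH, there is no polynomial-time $(\rho(B)-\varepsilon)$-approximation, even if $N\le g(n)\log n$.*

*(c) For every $\beta>0$, approximation within $\rho(B)-\varepsilon$ is NP-hard, even if $N\le n^\beta$.*

*Parts (b) and (c) also hold for the assignment and minimum $s$-$t$ cut problems.*

## 3 Mixing Many Sets

Lemma 2 provides $m$ cost functions that cost at most $1$ when they meet in one uncertainty set, and almost $\rho$ when they lie in different sets. We construct instances in which making them meet requires solving a constraint satisfaction problem.

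Three ingredients come from earlier work. We compare the answers of several provers, as in [Fei98]. We hide each question among dummy questions, as in [FK00] (see also [Mos14]); this lets us handle a mere cardinality constraint. Finally, we shorten answers with an error-correcting code, as in [MR10]; this keeps the number of sets close to logarithmic.

### 3.1 Reduction Setup

A *2-CSP* has $\nu$ variables over an alphabet $\Sigma$ and a list of constraints, each on two variables. The $\gamma$-gap problem is to distinguish satisfiable instances from those in which every assignment violates at least a $\gamma$-fraction of the constraints.

A *projection game* has question sets $Q$ and $V$, a distribution on pairs $(u,v)\in Q\times V$, and maps $\pi_{u,v}:\Lambda_u\to\Omega$ between finite label sets. One player sees $u$ and answers with an element of $\Lambda_u$. The other sees $v$ and answers with an element of $\Omega$. They win if $\pi_{u,v}$ maps the first answer to the second. The *value* is the largest winning probability. Randomized strategies do not increase it.

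We use three published results.

- **PCP theorem** (see [Din07]). For some $\gamma>0$ and a fixed alphabet, the $\gamma$-gap problem is NP-hard.
- **Parameterized inapproximability** [GLR+24]. Under ETH, there is $\gamma>0$ such that the $\gamma$-gap problem cannot be solved in time polynomial in the input size times a computable function of $\nu$.
- **Parallel repetition** [Rao11]. For all $\gamma,\eta>0$ there is $r$, independent of the label sets, such that the $r$-fold product of any projection game of value at most $1-\gamma/2$ has value at most $\eta$.

We may assume that there are at most $2\nu^2$ constraints. Indeed, if a pair of variables carries a fraction $\theta$ of the constraints, replace these by $\lceil\theta\nu^2\rceil$ copies of their conjunction. This at most halves the gap. We may also assume that each constraint alone is satisfiable.

Given a 2-CSP, let $u$ be a uniformly random constraint and $v$ a random one of its two variables. Let $\Lambda_u$ consist of the pairs satisfying $u$, and let $\pi_{u,v}$ return the value of $v$. This game has value $1$ or at most $1-\gamma/2$. We work with its $r$-fold product, again denoted by $(Q,V,\Lambda,\Omega,\pi)$. Its value is $1$ or at most $\eta$, the question $u$ is uniform on $Q$, and $|\Omega|=|\Sigma|^r$. The constant $\eta<1$, with $1/\eta$ an integer, and an integer constant $T$ are chosen later.

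**The code.** Put $q=4^{1/\eta}$ and $\ell=\lceil\log_2|\Omega|\rceil$. A word in $[q]^\ell$ agrees in more than $\eta\ell$ positions with at most $2^\ell q^{(1-\eta)\ell}=q^\ell/2^\ell$ words. So we can greedily assign codewords to the labels in $\Omega$ such that any two agree in at most $\eta\ell$ positions. This takes time polynomial in $|\Omega|$.

**The items.** Let $W=Q^T$. For every $w\in W$, create a separate *group* of items
$$I_w=\Lambda_{w_1}\times\dots\times\Lambda_{w_T}.$$
A *transversal* contains exactly one item from each group.

**The tests.** A *probe* at $v\in V$ is a pair $(w,\kappa)$ drawn as follows. Draw $u$ from the distribution of the game conditioned on $v$, and draw $\kappa\in[T]$ uniformly. Set $w_\kappa=u$, and draw the other entries of $w$ independently and uniformly from $Q$. From an item $i\in I_w$, the probe *reads* the label $\pi_{u,v}(i_\kappa)$.

A *test* consists of a question $v$ drawn from its marginal distribution, $m$ independent probes $(w^k,\kappa^k)$ at $v$, and an independent uniform position $h\in[\ell]$. Note that each $w^k$ is uniform on $W$.

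**The uncertainty sets.** For a test and a symbol $\sigma\in[q]$, let $I_{k,\sigma}\subseteq I_{w^k}$ contain the items from which probe $k$ reads a label whose codeword has $\sigma$ in position $h$. Create one uncertainty set, in which item $i$ has cost
$$\sum_{k:\ i\in I_{k,\sigma}}\varphi_k(b),\qquad b\in B,$$
with the functions of Lemma 2. This set has shape $B$. Its weight is the probability of the test.

Writing $n_{k,\sigma}=|X\cap I_{k,\sigma}|$ and taking the expectation over tests, we have
$$f(X)=\mathbb E\sum_{\sigma\in[q]}\max_{b\in B}\sum_{k\in[m]}n_{k,\sigma}\varphi_k(b). \tag{2}$$
There are at most $|V|(T|W|)^m\ell q$ sets. Since $m,r,T,q$ are constants, the construction takes polynomial time, and
$$N\le\nu^{C}\log|\Sigma| \tag{3}$$
for a constant $C$.

### 3.2 Results

**Lemma 4.** *If the game has value $1$, some transversal $X$ satisfies $f(X)\le1$.*

*Proof.* Fix a winning pair of strategies. From $I_w$, choose the tuple of the first player's answers to $w_1,\dots,w_T$. Every probe at $v$ then reads the second player's answer to $v$. In each test, one symbol $\sigma$ has $n_{k,\sigma}=1$ for all $k$, and all other counts vanish. Now apply (2) and Lemma 2. ∎

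For selection, the opposite bound has to cover solutions that put many items into a few groups. The next lemma shows that such solutions gain nothing.

**Lemma 5.** *If the game has value at most $\eta$, then every set $X$ of $|W|$ items satisfies*
$$\mathbb E\sum_\sigma\min\{n_{1,\sigma},n_{2,\sigma}\}\le2\eta T^2+2\sqrt{2/T}.$$

*Proof.* Let $\mu(w)=|X\cap I_w|$, so that $\mathbb E\mu(w)=1$ for uniform $w$. Call a test *light* if $\mu(w^1)\le T$ and $\mu(w^2)\le T$, and *heavy* otherwise. This does not depend on $h$.

*Light tests.* Let $P$ count the pairs in $(X\cap I_{w^1})\times(X\cap I_{w^2})$ from which the two probes read the same label. We bound $\sum_\sigma\min\{n_{1,\sigma},n_{2,\sigma}\}$ by $\sum_\sigma n_{1,\sigma}n_{2,\sigma}$. By the choice of the code, the average of this sum over $h$ is at most $P+\eta T^2$.

Consider the following randomized strategies. Given $u$, the first player draws $\kappa$ and the remaining entries of $w$ as in a probe. She picks a uniform item $i\in X\cap I_w$ and answers $i_\kappa$. Given $v$, the second player draws his own probe at $v$, picks a uniform item of $X$ in its group, and answers with the label read. A player whose group contains no item of $X$ answers arbitrarily.

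The two probes are distributed as the first two probes of a test. If they are light, the players win with probability at least $P/T^2$. Hence $\mathbb E[P\,\mathbf 1_{\rm light}]\le\eta T^2$, and light tests contribute at most $2\eta T^2$.

*Heavy tests.* Put $\xi=\sqrt\mu$ and $\zeta=\sqrt\mu\,\mathbf 1_{\{\mu>T\}}$. Then
$$\mathbb E\xi^2=1,\qquad \mathbb E\zeta^2\le1,\qquad \mathbb E\zeta\le\mathbb E\mu/\sqrt T=1/\sqrt T.$$
Let $\bar\xi(v)$ and $\bar\zeta(v)$ be the expectations of $\xi(w)$ and $\zeta(w)$ over a probe at $v$. We always have
$$\sum_\sigma\min\{n_{1,\sigma},n_{2,\sigma}\}\le\min\{\mu(w^1),\mu(w^2)\}\le\xi(w^1)\xi(w^2).$$
The probes are independent given $v$. By symmetry, the Cauchy–Schwarz inequality and $\mathbb E\bar\xi^2\le1$, heavy tests contribute at most
$$2\,\mathbb E[\zeta(w^1)\xi(w^2)]=2\,\mathbb E[\bar\zeta\bar\xi]\le2\sqrt{\mathbb E\bar\zeta^2}. \tag{4}$$

For uniform $w\in W$, define $\zeta_\kappa(u)=\mathbb E[\zeta(w)\mid w_\kappa=u]-\mathbb E\zeta$. The function $w\mapsto\zeta_\kappa(w_\kappa)$ is the orthogonal projection of $\zeta$ onto the mean-zero functions of coordinate $\kappa$. These $T$ subspaces are mutually orthogonal, so $\sum_\kappa\mathbb E\zeta_\kappa^2\le\mathbb E\zeta^2\le1$.

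By the definition of a probe, $\bar\zeta(v)-\mathbb E\zeta=\mathbb E[\zeta_\kappa(u)\mid v]$, where $\kappa$ is uniform. As $u$ is uniform on $Q$, Jensen's inequality gives
$$\mathbb E\bar\zeta^2\le(\mathbb E\zeta)^2+\frac1T\sum_{\kappa\in[T]}\mathbb E\zeta_\kappa^2\le\frac2T .$$
Together with (4), this proves the claim. ∎

*Proof of Theorem 3(b) and (c).* Choose $T$ with $2m^2\sqrt{2/T}\le\varepsilon$, and then $\eta$ with $2m^2\eta T^2\le\varepsilon$. Let $H_k=\max_B\varphi_k$, and note that $H_k\le1$. As all $\varphi_k$ are nonnegative,
$$\max_{b\in B}\sum_kn_{k,\sigma}\varphi_k(b)\ \ge\ \max_kn_{k,\sigma}H_k\ \ge\ \sum_kn_{k,\sigma}H_k-\sum_{k<k'}\min\{n_{k,\sigma},n_{k',\sigma}\}.$$
The last step holds because each term other than a largest one equals its minimum with that largest term.

Suppose the game has value at most $\eta$, and let $|X|=|W|$. Then $\mathbb E\sum_\sigma n_{k,\sigma}=1$ for each $k$. By (2) and Lemmas 2 and 5,
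$$f(X)\ge\sum_kH_k-2\varepsilon\ge\rho-3\varepsilon. \tag{5}$$
With Lemma 4, this gives a gap of $1$ versus $\rho-3\varepsilon$ for selecting $|W|$ items.

For the other problems, we make the items edges of a graph and give all further edges cost zero.

- For shortest path and spanning tree, turn each group into a bundle of parallel edges and join the bundles in series. Subdividing the edges gives a simple graph.
- For assignment, represent each group by two nodes joined by one path of length three per item, with the item as its first edge.
- For minimum cut, turn each group into an $s$-$t$ path.

In each case, every feasible solution contains a transversal, and every transversal extends to a feasible solution at no cost. By monotonicity of $f$, the gap persists. A $(\rho-4\varepsilon)$-approximation would therefore decide the gap problem. As $\varepsilon$ is arbitrary, it remains to meet the bounds on $N$.

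Duplicating an item within its group affects neither Lemma 4 nor Lemma 5, and leaves $N$ unchanged. For (c), we duplicate until $n\ge N^{1/\beta}$ and use the PCP theorem. For (b), we duplicate until $n\ge|\Sigma|$ and $g(n)\ge\nu^C$. Then (3) gives $N\le g(n)\log n$. The total running time is polynomial up to a computable factor depending on $\nu$, which contradicts ETH by [GLR+24]. ∎

For a simplex, the functions in Lemma 2 can be taken to be the barycentric coordinates. Scenario $k$ of a set is then the incidence vector of $I_{k,\sigma}$.

**Corollary 6.** *For every $K\ge2$ and $\varepsilon>0$, and for each of the five problems above, (WRP) with at most $K$ scenarios per set is NP-hard to approximate within $K-\varepsilon$, even if all scenario costs are $0$ or $1$.*

In experiments, sets are also given a size parameter [CDG19, DGR18]. Suppose $B$ has a rational center, and each set of shape $B$ is shrunk towards the image of that center by a fixed rational factor $\lambda\in(0,1]$.

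**Corollary 7.** *For the shrunken sets, Lemma 1 and Theorem 3(b) and (c) hold with $1+\lambda(\rho-1)$ in place of $\rho$.*

*Proof.* The new objective is $(1-\lambda)\hat cx+\lambda f(x)$. It lies between $\hat cx$ and $(1+\lambda(\rho-1))\hat cx$, which gives the upper bound. In the reduction, every set of $|W|$ items has $\hat cx=\sum_k\varphi_k(b^*)$. By (1) and Lemma 2, this number lies in $[1-\varepsilon,1]$. Lemma 4 and (5) now give a gap of $1$ versus $1+\lambda(\rho-1)-3\varepsilon$. ∎

## 4 Mixing Few Sets

We now prove Theorem 3(a). As noted in Section 2, we may assume that $B$ is a rational polytope. Let $\varepsilon\le1$ be rational, and put $K=d+1$ and $D=NK$.

Choose vertices $b_1,\dots,b_K$ of $B$ that span a simplex of maximum volume. By Cramer's rule, the barycentric coordinates $\lambda_k(b)$ with respect to this simplex satisfy $|\lambda_k(b)|\le1$ at every vertex of $B$, and hence on $B$. For an item $i$ and for $y\in\mathbb R^D$, define
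$$a_i=\big(p_j(c^j+C^jb_k)_i\big)_{j\in[N],k\in[K]}\in\mathbb Q_+^D,\qquad F(y)=\sum_{j\in[N]}\max_{b\in B}\sum_{k\in[K]}\lambda_k(b)y_{jk}.$$
With $a(X)=\sum_{i\in X}a_i$, we have $f(X)=F(a(X))$. Moreover,
$$|F(y)-F(y')|\le\|y-y'\|_1,\qquad\text{and}\qquad \|y\|_1/K\le F(y)\le\|y\|_1\ \text{ for }y\ge0. \tag{6}$$
The lower bound follows by choosing $b$ among $b_1,\dots,b_K$.

Let $L$ be the $f$-value of an optimal solution to (P) with costs $\|a_i\|_1$. By (6), $\mathrm{OPT}\le L\le K\cdot\mathrm{OPT}$. We may assume that $L>0$.

### 4.1 Paths and Selection

A dynamic program with $2^{O(D)}$ states per node can store costs only on a coarse grid, and rounding errors accumulate along a path. We control them by optimizing against unbiased random rounding, where each arc is chosen before its rounding is revealed. Unbiased interpolation of states is classical in stochastic control [KD01]. We remove the randomness by the method of conditional expectations.

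**Lemma 8.** *Let an acyclic digraph with arc vectors $a_e\in\mathbb Q^D_+$ and rational numbers $L'>0$ and $\delta\in(0,1]$ be given. Suppose some $s$-$t$ path $P^*$ has $F(a(P^*))\le L'$. Then an $s$-$t$ path $P$ with*
$$F(a(P))\le F(a(P^*))+4\delta L'$$
*can be found in time $(K/\delta)^{O(D)}$ times a polynomial in the input size.*

*Proof.* Delete all nodes that cannot reach $t$. As $F$ is positively homogeneous, we can scale the data so that $L'=KD/\delta^2$. Put $\alpha=\delta/K$ and $M=4K^2L'/\delta$.

For each arc, let $R_e=\lfloor a_e+\theta_e\mathbf 1\rfloor$, where the $\theta_e$ are independent and uniform on $[0,1)$. The vector $R_e\in\mathbb Z^D_+$ takes at most $D+1$ values. The variance of each entry is at most the fractional part of the corresponding entry of $a_e$. Thus
$$\mathbb ER_e=a_e,\qquad\mathbb E\|R_e-a_e\|_2^2\le\|a_e\|_1. \tag{7}$$

For $z\in\mathbb Z^D_+$, let $G(z)=F(z)$ if $\|z\|_1\le M$, and $G(z)=\|z\|_1$ otherwise. By (6),
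$$F(z)\le G(z)\le F(z)+\|z\|_1^2/M.$$
Define $J(t,z)=G(z)$ and, for $v\ne t$,
$$J(v,z)=\min_{e=(v,v')}\Big(\alpha\|a_e\|_1+\mathbb E\,J(v',z+R_e)\Big). \tag{8}$$

If $\|z\|_1>M$, induction gives $J(v,z)=\|z\|_1+(1+\alpha)\operatorname{dist}(v,t)$, where distances refer to the lengths $\|a_e\|_1$. So at each node we only need to tabulate
$$\binom{\lfloor M\rfloor+D}{D}\le\big(3(1+4K^3/\delta^3)\big)^D$$
values. They have polynomial encoding length, since the probabilities have a common denominator of polynomial length and the recursion depth is at most the number of nodes.

We first bound $J(s,0)$. Let $y^*=a(P^*)$ and $Z=\sum_{e\in P^*}R_e$. Then $\|y^*\|_1\le KL'$, and by (7),
$$\mathbb E\|Z-y^*\|_1^2\le D\,\mathbb E\|Z-y^*\|_2^2\le DKL'=(\delta L')^2.$$
Hence $\mathbb E\|Z-y^*\|_1\le\delta L'$ and $\mathbb E\|Z\|_1^2\le(2KL')^2$. Following $P^*$ in (8) gives
$$J(s,0)\le\alpha\|y^*\|_1+\mathbb E\,G(Z)\le F(y^*)+3\delta L'. \tag{9}$$

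We now construct $P$. We maintain the current node $v$, the true vector $y$ of the path so far, and an integer vector $z$, starting from $v=s$ and $y=z=0$. Consider the potential
$$\Psi=J(v,z)+\alpha\|z-y\|_2^2.$$
Take an arc $e=(v,v')$ attaining the minimum in (8), and move to $(v',y+a_e,z+R_e)$. In expectation, the first term of $\Psi$ decreases by $\alpha\|a_e\|_1$. By (7), the second term increases by at most this amount. So one of the at most $D+1$ values of $R_e$ does not increase $\Psi$, and we choose it.

On reaching $t$, we have $G(z)+\alpha\|z-y\|_2^2\le J(s,0)$. Applying $|r|\le\alpha r^2+1/(4\alpha)$ to each coordinate of $z-y$, we obtain
$$F(y)\le F(z)+\|z-y\|_1\le J(s,0)+\frac D{4\alpha}=J(s,0)+\frac{\delta L'}4 .$$
Together with (9), this proves the lemma. ∎

*Proof of Theorem 3(a) for shortest path and selection.* We apply Lemma 8 with $L'=L$ and $\delta=\varepsilon/(4K)$.

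For shortest path, use the layered graph of all $s$-$t$ walks with at most $n$ arcs. Removing cycles from the resulting walk does not increase its cost in any scenario.

For selection, use nodes that record how many items have been inspected and how many have been chosen. Taking item $i$ is an arc with vector $a_i$, and skipping it is an arc with vector $0$. ∎

For these two problems, the exponential factor in the running time is $((d+1)/\varepsilon)^{O(Nd)}$.

### 4.2 Spanning Trees

For spanning trees, we treat cheap edges by linear programming and show that contracting them leaves only $O(D)$ nodes. We use that low-dimensional faces of matroid polytopes are almost integral, an observation from [GZ10].

*Proof of Theorem 3(a) for spanning trees.* Let $T^*$ be an optimal tree. Put $\delta=\varepsilon/(19K)$ and $R=\lceil2K/\delta\rceil$. For $r\in[R]$, let $\tau_r=2^{-r}\delta L/D$, and let $m_r$ count the edges $e\in T^*$ with $\|a_e\|_1>\tau_r$. Summing a geometric series for each edge gives
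$$\sum_{r\in[R]}\tau_rm_r\le2\|a(T^*)\|_1\le2KL.$$
So some $r$ satisfies $\tau_rm_r\le\delta L$, and then $m_r\le2^RD$. We describe the algorithm for this $r$.

Call an edge *cheap* if $\|a_e\|_1\le\tau_r$. Let $H$ be the multigraph obtained by contracting all cheap edges. The $m_r$ other edges of $T^*$ connect $H$. Hence $H$ has at most $2^RD+1$ nodes, and these edges contain a spanning tree $T_H^*$ of $H$.

The cheap edges of $T^*$ extend to a maximal cheap forest $S^*$ by adding at most $m_r$ edges. Any maximal cheap forest together with any spanning tree of $H$ forms a spanning tree of the original graph. By monotonicity of $f$ and (6),
$$f(S^*\cup T_H^*)\le\mathrm{OPT}+\delta L,\qquad\|a(S^*)\|_1\le2KL. \tag{10}$$

Let $\mathcal P$ be the convex hull of the maximal cheap forests, which is a matroid base polytope. Put $\Delta=\delta L/D$. There are $2^{O(D)}$ vectors $u\in\Delta\mathbb Z_+^D$ with $\|u\|_1\le2KL$. For each of them, compute a vertex $x$ of
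$$\Big\{x\in\mathcal P:\ u\le\sum_ea_ex_e\le u+\Delta\mathbf 1\Big\}$$
if this polytope is nonempty.

The smallest face of $\mathcal P$ containing $x$ has dimension at most $D$. Otherwise, $x$ could move in both directions along a line in this face without changing $\sum_ea_ex_e$. The directions of a face are spanned by its edges, and each edge of a base polytope changes only two coordinates. So at most $2D$ coordinates vary on the face, and $x$ has at most $2D$ fractional entries.

Greedily extend $\{e:x_e=1\}$ within the support of $x$ to a maximal cheap forest $S_u$. This is possible because $x$ is a convex combination of such forests. Only fractional entries change, so
$$\Big\|a(S_u)-\sum_ea_ex_e\Big\|_1\le2D\tau_r\le\delta L.$$
If $u$ is $a(S^*)$ rounded down to the grid, then the polytope is nonempty and $\|a(S_u)-a(S^*)\|_1\le2\delta L$. With (10), we get
$$f(S_u\cup T^*_H)\le\mathrm{OPT}+3\delta L\le4L.$$

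Finally, build an acyclic digraph whose nodes are a source and all node sets $Y$ of $H$ that contain a fixed root. For each forest $S_u$, add an arc with vector $a(S_u)$ from the source to the set consisting of the root. For each edge $e$ of $H$ joining $Y$ to a node $v\notin Y$, add an arc with vector $a_e$ from $Y$ to $Y\cup\{v\}$. The sink is the full node set of $H$.

This digraph has $2^{O(D)}$ nodes. Its source-sink paths describe exactly the trees $S_u\cup T_H$, where $T_H$ is a spanning tree of $H$. Lemma 8 with $L'=4L$ returns a tree of cost at most $\mathrm{OPT}+19\delta L\le(1+\varepsilon)\mathrm{OPT}$.

As $r$ is unknown, we try every $r\in[R]$ for which $H$ has at most $2^RD+1$ nodes, and return the best tree. ∎

## 5 Conclusion

We have determined the approximability of shortest path, spanning tree and selection under mixtures of uncertainty sets of a fixed shape. Logarithmically many sets can be handled to any fixed accuracy. For more sets, assuming ETH, replacing each set by its center gives the best possible constant guarantee, and this guarantee depends only on the asymmetry of the shape.

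Two questions remain open. For the assignment problem, our lower bounds apply, but we do not know whether $O(\log n)$ sets admit an approximation scheme. It would also be interesting to know whether Theorem 3(a) extends to arbitrary convex sets whose dimensions sum to $O(\log n)$, without a constant bound on each dimension.
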